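# The Price of Keeping Data Apart

Claude

*Autonomous unpublished manuscript*

### The Exact Privacy Cost of Economies of Scope under Arbitrary Public Communication

**Abstract**

Firms that hold different covariates on the same individuals can obtain economies of scope without merging, but only by revealing information about those individuals. This paper determines how much they must reveal. The setting is the high-dimensional limit of Gaussian linear prediction with many symmetric firms, each holding many independent covariates and all observing the training outcomes. Firms may use any interactive public protocol, with arbitrary nonlinear and randomized messages and up to $2^n$ bits for $n$ individuals. Privacy loss is the mutual information between a record and the transcript. The main findings are that: (i) the least privacy loss at each level of prediction value is given by an explicit formula; (ii) noisy message passing on a panel of individuals, with public lotteries, approaches it; and (iii) a loss of $L$ nats per record multiplies the stand-alone value of data by at most $1+L/2$. Together these give an exact form of the trilemma between privacy, competition and efficiency proposed by Colla Rizzi (2025). Trusted intermediaries and cryptographic protection lie outside the model.

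**JEL Classification:** C11, D83, L41, L51.

**Keywords:** Value of data, Economies of scope, Privacy, Federated learning, Data mergers.

## 1 Introduction

An authority that blocks a data merger can offer a substitute. The firms stay separate and cooperate through federated learning, regulated interfaces or the exchange of forecasts. Privacy law, however, limits what such arrangements may reveal about individuals. The substitute works only if the gain from the merger can be obtained within that limit.

Colla Rizzi (2025) identifies the gain. In his model of linear prediction, each covariate removes noise from the estimates of the other coefficients, which creates economies of scope. He argues that regulators face a trilemma between privacy, competition and efficiency, and he points to federated learning as a possible way out. His model has no messages between firms, so it cannot say whether that way out exists. Nor can the study of one algorithm or one family of noise-adding mechanisms, because a trilemma is a claim about all the ways in which firms could communicate.

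I solve this problem for a market with many small, symmetric firms and independent Gaussian covariates. The firms observe the same training outcomes and post messages publicly. Each message may be any randomized function of the sender's data and of earlier messages. The *exposure* of a record is the information that the messages reveal about it to someone who knows all other records. There are three findings, each valid in the high-dimensional limit.

First, *the frontier between exposure and value has an exact formula* (Theorem 1). It starts at the stand-alone value with zero exposure and diverges as value approaches that of the merged dataset.

Second, *sophisticated messages do not help.* The frontier is approached by protocols in which firms repeatedly post noisy fitted values for a panel of individuals, and by lotteries over such protocols. If the stand-alone $R^2$ is at most one half, the panel can be everyone and no lottery is needed.

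Finally, *there is a bound that does not depend on the parameters.* An exposure of $L$ nats per record raises the value of data by at most the fraction $L/2$. Under $\epsilon$-differential privacy for each record, the fraction is at most $\epsilon^2/16$.

The main contribution is the lower bound on exposure. Its difficulty is a circularity. A disclosure helps other firms only along the sender's coefficient vector, and the sender learns that vector from the disclosures of others. With arbitrary messages, posteriors are not Gaussian, the protocol has no meaningful rounds, and firms may learn at different times that they alone know. The proof builds a common clock from a few randomly chosen records. It then bounds each half of the circle at the times of that clock.

**Related Literature.** The model of data is that of Colla Rizzi (2025). Campbell, Goldfarb and Tucker (2015) study how privacy rules affect market structure, and Carballa-Smichowski, Lefouili et al. (2025) compare data sharing with analytics sharing. I derive the technological constraint that such analyses need. Measuring privacy by mutual information follows Cuff and Yu (2016) and Eilat, Eliaz and Mu (2021).

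Lower bounds for general private or distributed procedures typically give rates up to constants (Duchi, Jordan and Wainwright, 2018; Braverman et al., 2016). For data split by covariates, the closest work I know is Auddy, Cai and Chakraborty (2026), on interaction and minimax rates under differential privacy. The preprint arXiv:2612.12417 gives communication bounds. In the regime studied here the whole gain from a merger is a constant factor in risk, so it takes exact constants to measure it.

Exact results are known within classes of algorithms. Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) show that approximate message passing is optimal among first-order methods. Zhu, Baron and Beirami (2016) optimize its compression rates when data are split by observations. My attaining protocol adapts this algorithm.

The lower bound borrows four tools: the product structure of protocols (Bar-Yossef et al., 2004), the Bayesian Cramér–Rao inequality (Gill and Levit, 1995), information bounds on selection bias (Russo and Zou, 2016), and the form of the Gaussian sequential rate–distortion function (Tatikonda, Sahai and Mitter, 2004).

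## 2 Model Setup

### 2.1 Data-Generating Process

There are $n$ individuals and $m$ firms. Firm $b$ holds a ***record*** $z_{ib}\in\mathbb R^d$ on each individual $i$. Records are independent with the standard Gaussian law $\gamma$, and those of firm $b$ form the $n\times d$ matrix $Z_b$. All firms observe

$$y=\frac1{\sqrt m}\sum_{b=1}^m Z_b\alpha_b+\varepsilon,\qquad \alpha_{bk}\sim\mathcal N(0,ms_k),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n).$$

Records, coefficients and noise are mutually independent. This is Colla Rizzi's model with his Gaussian residual, written in standardized covariates. The number $s_k$ is the signal of a firm's $k$-th covariate.

**Assumption 1 (Many Small Firms).** As $n\to\infty$, both $m\to\infty$ and $d\to\infty$, with $md/n\to\kappa\in(0,\infty)$. The numbers $\lambda_k=ns_k$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to $H$. Total signal is $S=\kappa\int\lambda\,dH<1$, and $\sigma^2=1-S$.

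Assumption 1 is maintained throughout. It implies $|\alpha_b|^2\to S$ in every $L^r$, and outcomes have limiting variance one.

### 2.2 Protocols

**Definition 1.** A ***protocol*** lasts $T\le 2^n$ periods. The initial public history $\Pi_0$ consists of $y$ and an independent random seed. In period $t$, a firm $b$ determined by $\Pi_{t-1}$ posts one bit, whose law is any measurable function of $(Z_b,\Pi_{t-1})$. Appending the bit gives $\Pi_t$. At the end, each firm chooses an estimate $\hat\alpha_b$ as a function of $(Z_b,\Pi_T)$.

Computation is unrestricted, and final estimates need not be posted. The prediction for a new individual is $m^{-1/2}\sum_b\hat\alpha_b\cdot z_{0b}$. This form includes the best predictor based on the transcript and all of the new individual's covariates. The ***value*** of a protocol is the reduction in squared error,

$$V=\frac1m\sum_b\mathbb E\left[|\alpha_b|^2-|\alpha_b-\hat\alpha_b|^2\right].$$

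### 2.3 Exposure

Let $P$ be the law just described. Let $Q_{ib}$ be the law obtained by replacing $z_{ib}$ with a fresh draw from $\gamma$, after $y$ is generated and before the protocol starts.

**Definition 2.** The ***exposure*** of record $(i,b)$, in nats, and the exposure of the protocol are

$$L_{ib}=I_{Q_{ib}}\left(z_{ib};\Pi_T\mid \Pi_0,\text{ all other records}\right),\qquad L=\frac1{nm}\sum_{i,b}L_{ib}.$$

As in differential privacy, we vary one record and hold everything else fixed. An individual's total exposure is $\sum_bL_{ib}$, which averages $mL$.

### 2.4 Regulator's Problem

**Problem 1.** For a target value $v$, find

$$R^*(v)=\inf\left\{\limsup_n L:\ \text{sequences of protocols with }\liminf_n V\ge v\right\}.$$

## 3 The Frontier

### 3.1 Benchmarks

For $\theta>0$, define

$$G(\theta)=\kappa\int\frac{\theta\lambda^2}{1+\theta\lambda}\,dH(\lambda),\qquad D(\theta)=1-G(\theta).$$

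The function $G$ is the value formula in Colla Rizzi's Proposition 2, evaluated at residual precision $\theta$.

A small firm working alone faces residual variance one, so the ***stand-alone value*** of all firms together is $V_0=G(1)$. For a merged firm, the residual variance is its own prediction error. The ***merged value*** is therefore $V_M=G(\theta_M)$, where $\theta_M>1$ is the unique root of $\theta D(\theta)=1$. That $V_M$ is the limiting Bayes value of the full dataset is classical (Tse and Hanly, 1999), and I use this fact only for interpretation. The economies of scope are $V_M-V_0$.

### 3.2 The Exact Cost of Economies of Scope

For $p\in(0,1]$ and $v\in[V_0,V_M)$, let

$$R_p(v)=\frac12\int_1^{G^{-1}(v)}\frac{d\theta}{\varphi_p(\theta)\,\big[1-D(\theta)\varphi_p(\theta)\big]_+},\qquad \varphi_p(\theta)=1+\frac{\theta-1}{p},\tag{1}$$

with $1/0=\infty$. Put $R(v)=\inf_pR_p(v)$. This is finite because $R_1(v)$ is.

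**Theorem 1 (Exposure–Value Frontier).** *Under Assumption 1:*

1. *$R^*(v)=0$ for $v\le V_0$.*
2. *On $[V_0,V_M)$, $R^*$ is the greatest convex function below $R$.*
3. *$R^*(v)=\infty$ for $v\ge V_M$.*

To read the formula, suppose that a share $p$ of individuals form a panel, and that messages so far explain variance $q$ of each panel member's outcome. These observations have residual precision $\varphi=1/(1-q)$. Average precision is $\theta=1-p+p\varphi$, and the firms' models then explain variance $G(\theta)$.

Of this variance, $G(\theta)-q$ is still undisclosed. Disclosing a further $dq$ costs each panel record $dq/[2(G(\theta)-q)]$ nats. Multiplying by $p$ and integrating gives (1). The theorem states that no protocol improves on this accounting, apart from public lotteries. It follows from two propositions.

**Proposition 1 (Lower Bound).** *Let $A$ be a nondecreasing affine function with $A\le R$ on $[V_0,V_M)$. Every sequence of protocols satisfies $L\ge A(V)-o(1)$.*

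**Proposition 2 (Attainability).** *$R^*(v)\le R_p(v)$ for every $p\in(0,1]$ and $v\in[V_0,V_M)$.*

The proof of Proposition 1 has four parts. Lemma 1 shows that bounded exposure confines the substantial changes in a record's first two posterior moments to boundedly many directions. It uses those directions to define the clock. Lemma 2 shows that disclosure is expensive while firms know little. Lemma 3 shows that firms know little until enough has been disclosed. Lemma 4 finds the cheapest way to spread disclosure across individuals.

## 4 Applications

### 4.1 Who Should Be Exposed

**Corollary 1.** *If $V_0\le1/2$, then for all $v\in[V_0,V_M)$,*

$$R^*(v)=\frac12\int_1^{G^{-1}(v)}\frac{d\theta}{\theta\,[1-\theta D(\theta)]}.$$

*If $V_0>1/2$, then for every $v>V_0$ close enough to $V_0$, some $p<1$ has $R_p(v)<R_1(v)$.*

Two forces are at work. Each additional nat about a person explains less variance, which favors spreading exposure. But precision is convex in explained variance, which is Colla Rizzi's house party effect, and this favors concentrating it. The second force can prevail only when stand-alone models explain more than half of the variance.

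For an example, let every $\lambda_k=1$ and $S=0.9$. Then $V_0=0.45$ and $V_M\approx0.684$. Half of the economies of scope cost about $0.76$ nats per record, and nine tenths cost about $2.4$ nats.

### 4.2 The Trilemma

**Corollary 2.** *Every sequence of protocols satisfies*

$$V\le V_0\left(1+\frac L2\right)+o(1).$$

*No constant below $1/2$ works for all parameters. If total exposure per individual averages $o(m)$, then $V\le V_0+o(1)$.*

Any two of the three objectives are compatible, when privacy refers to flows of information between firms. A merged firm obtains $V_M$ and sends no messages. Separate firms that send no messages obtain $V_0$. Separate firms can also obtain any $v\in(V_0,V_M)$, but each individual then bears about $mR^*(v)$ nats or more on average. A fixed privacy budget per person therefore removes all economies of scope as the market fragments.

### 4.3 Access Remedies

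A protocol is ***$\epsilon$-differentially private*** if, for fixed $\Pi_0$, changing one record changes the probability of any transcript by a factor of at most $e^\epsilon$ (Dwork et al., 2006).

**Corollary 3.** *Every sequence of $\epsilon$-differentially private protocols satisfies $V\le V_0(1+\epsilon^2/16)+o(1)$.*

At $\epsilon=1$, no such protocol adds more than $6.25\%$ to the stand-alone value. In the example above, a merger adds $52\%$. Corollary 3 is only an upper bound, and I do not claim that it is attained.

## 5 Conclusion

For many small symmetric firms with Gaussian data, public communication can recover almost all of the economies of scope of a merger. It does so at a privacy cost that no choice of messages can push below the frontier in Theorem 1.

The result is asymptotic and gives no convergence rate. It does not cover a few large firms or correlated covariates, and it does not protect the outcomes themselves. Exposure is measured against an observer who reads every message and has unlimited computing power. Within the statistical model, a remedy that beats the frontier must therefore limit that observer, for instance through a trusted intermediary, secret channels or computational hardness.

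## References

Auddy, A., T. T. Cai and A. Chakraborty (2026). "Interaction and Minimax Rates in Differentially Private Vertical Federated Linear Regression." arXiv:2612.06230.

Bar-Yossef, Z., T. S. Jayram, R. Kumar and D. Sivakumar (2004). "An Information Statistics Approach to Data Stream and Communication Complexity." *Journal of Computer and System Sciences* 68.

Berthier, R., A. Montanari and P.-M. Nguyen (2020). "State Evolution for Approximate Message Passing with Non-Separable Functions." *Information and Inference* 9.

Braverman, M., A. Garg, T. Ma, H. Nguyen and D. Woodruff (2016). "Communication Lower Bounds for Statistical Estimation Problems via a Distributed Data Processing Inequality." *STOC*.

Campbell, J., A. Goldfarb and C. Tucker (2015). "Privacy Regulation and Market Structure." *Journal of Economics & Management Strategy* 24.

Carballa-Smichowski, B., Y. Lefouili et al. (2025). *Data Sharing or Analytics Sharing?* TSE Working Paper 25-1615.

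Celentano, M., A. Montanari and Y. Wu (2020). "The Estimation Error of General First Order Methods." *COLT*.

Colla Rizzi, G. (2025). *Opening the Black Box: A Theory of the Value of Data.* Working paper, Toulouse School of Economics.

Cuff, P. and L. Yu (2016). "Differential Privacy as a Mutual Information Constraint." *ACM CCS*.

Duchi, J., M. Jordan and M. Wainwright (2018). "Minimax Optimal Procedures for Locally Private Estimation." *Journal of the American Statistical Association* 113.

Dwork, C., F. McSherry, K. Nissim and A. Smith (2006). "Calibrating Noise to Sensitivity in Private Data Analysis." *TCC*.

Eilat, R., K. Eliaz and X. Mu (2021). "Bayesian Privacy." *Theoretical Economics* 16.

Gill, R. and B. Levit (1995). "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound." *Bernoulli* 1.

Javanmard, A. and A. Montanari (2013). "State Evolution for General Approximate Message Passing Algorithms, with Applications to Spatial Coupling." *Information and Inference* 2.

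Montanari, A. and Y. Wu (2022). "Statistically Optimal First Order Algorithms: A Proof via Orthogonalization." arXiv:2201.05101.

Russo, D. and J. Zou (2016). "Controlling Bias in Adaptive Data Analysis Using Information Theory." *AISTATS*.

"Scalable Estimation and Inference for Feature-Distributed High-Dimensional Data" (2026). arXiv:2612.12417.

Tatikonda, S., A. Sahai and S. Mitter (2004). "Stochastic Linear Control over a Communication Channel." *IEEE Transactions on Automatic Control* 49.

Tse, D. and S. Hanly (1999). "Linear Multiuser Receivers: Effective Interference, Effective Bandwidth and User Capacity." *IEEE Transactions on Information Theory* 45.

Zhu, J., D. Baron and A. Beirami (2016). "Optimal Trade-offs in Multi-Processor Approximate Message Passing." arXiv:1601.03790.

## A Proofs

Unmarked expectations are under $P$.

### A.1 Preliminaries

**The function $D$.** For $0\le4h<\sigma^2$, let

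$$D_h(\theta)=D(\theta)-4h=\sigma^2-4h+\kappa\int\frac{\lambda}{1+\theta\lambda}\,dH.$$

Cauchy–Schwarz gives $D_hD_h''\ge2(D_h')^2$. Together with the formula, this shows that

$$\theta D_h(\theta)\text{ is strictly increasing},\qquad 1/D_h\text{ is concave},\qquad D/G'\text{ is increasing}.\tag{2}$$

Define $R^h$ like $R$, with $D_h$ in place of $D$ in the integrand of (1). It is nondecreasing in $v$, and $R^h\le R$.

Moreover, $R^h(v)\to R(v)$ as $h\to0$. Indeed, for $v>V_0$ a finite integral forces $\varphi_p\le1/(\sigma^2-4h)$, so near-minimizing $p$ stay away from zero. Fatou's lemma applies along a convergent subsequence.

Finally, $\varphi_p\ge\theta$, so the integrand in (1) is at least $\sigma^2/(1-\theta D(\theta))$. Hence $R(v)\to\infty$ as $v\uparrow V_M$.

**Product structure.** Given the data and $\Pi_0$, the first $t$ bits have probability $\prod_b\ell_b^t(Z_b)$. Here $\ell_b^t\le1$ is the product of the probabilities of firm $b$'s bits. Define

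$$\nu_{ib}^t(dz)\propto\ell_b^t(z,Z_b^{-i})\,\gamma(dz).$$

This law depends only on $\Pi_t$ and on firm $b$'s other records $Z_b^{-i}$. It changes only when firm $b$ speaks.

For a set $\mathcal B$ of firms, let $Q_{i\mathcal B}$ redraw all records $z_{ib}$ with $b\in\mathcal B$. Under this law, condition on $\alpha$, the other records and $\Pi_t$. The redrawn records are then independent with laws $\nu_{ib}^t$, and the same holds at stopping times of this filtration. In particular,

$$L_{ib}=\mathbb E_{Q_{ib}}\mathrm{KL}(\nu_{ib}^T\|\gamma).$$

Under every law, $\varepsilon$ denotes $y-m^{-1/2}\sum_bZ_b\alpha_b$.

**Change of measure.** Write $Q=Q_{i\mathcal B}$ and $u=m^{-1/2}\sum_{b\in\mathcal B}\alpha_b\cdot z_{ib}$. Given $\alpha$, the density $\Lambda=dP/dQ$ is the joint $P$-density of the Gaussian pair $(u,u+\varepsilon_i)$ divided by the product of its marginals. Its second moment under $Q$ is $1/(1-\mathrm{corr}^2)=1+\mathrm{Var}(u\mid\alpha)/\sigma^2$. Thus $\mathbb E_Q(\Lambda-1)^2=O(|\mathcal B|/m)$, and

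$$|\mathbb EX-\mathbb E_QX|\le O\big(\sqrt{|\mathcal B|/m}\big)\,(\mathbb E_QX^2)^{1/2}.\tag{3}$$

At a stopping time $\tau$ as above and for $b\in\mathcal B$, the integral $\int|\alpha_b\cdot z|^r\,d\nu_{ib}^\tau$ is a conditional expectation of $|\alpha_b\cdot z_{ib}|^r$ under $Q$. By Jensen's inequality and (3),

$$\int|\alpha_b\cdot z|^r\,d\nu_{ib}^\tau\ \text{ has bounded moments of every order under }Q\text{ and }P.\tag{4}$$

### A.2 A Common Clock

Fix a sequence of protocols with $L\le\bar L$. Fix $\bar v\in(V_0,V_M)$ and an integer $J$ with $h=(\bar v-V_0)/J<\sigma^2/4$. For $j=0,\dots,J$, put

$$v_j=V_0+jh,\qquad\theta_j=G^{-1}(v_j),\qquad w_j=v_j+2h.$$

The construction uses a number $\eta>0$ and integers $N,K$, none of which depends on $n$.

**Disclosed directions.** For a record $(i,b)$, define the $d\times(d+1)$ matrix

$$B_t=\int[\,z,\ zz'-I\,]\,d\nu_{ib}^t.$$

Start from the subspace $U_0=\{0\}$. After each period $t\le T$, repeat the following step while possible: if the current subspace has dimension below $N$ and some unit vector $e$ orthogonal to it has $|B_t'e|>\eta$, add such a vector by a fixed measurable rule. Call the result $U_t$. If $\dim U_T<N$, then

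$$|B_s'e|\le\eta|e|\quad\text{whenever }s\le t\le T\text{ and }e\perp U_t.\tag{5}$$

Add a period $T+1$ with no message, and set $U_{T+1}=U_T+\mathrm{span}(\hat\alpha_b)$. Each $U_t$ is a function of $(Z_b,\Pi_t)$.

**Knowledge.** Let $\tilde\alpha_b=\alpha_b+d^{-1/4}\xi_b$, where the $\xi_b$ are independent standard Gaussian vectors that the protocol never sees. With $\mathsf P_U$ denoting orthogonal projection, the *knowledge* of the record is $\rho_t=|\mathsf P_{U_t}\tilde\alpha_b|^2$. The subspace $U_{T+1}$ has dimension at most $N+1$ and is independent of $\xi_b$. Hence $d^{-1/4}|\mathsf P_{U_{T+1}}\xi_b|\to0$ in $L^2$, and

$$\mathbb E\sup_t\big|\rho_t-|\mathsf P_{U_t}\alpha_b|^2\big|\to0.\tag{6}$$

**Sentinels.** Independently of everything else, draw $K+1$ distinct firms uniformly at random and one uniform record in each. The first $K$ records are *sentinels*, and their firms form the set $\mathcal K$. The last is the *typical record*. These draws are part of every conditioning below, and the $\xi_b$ are added to the filtrations of A.1.

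Let $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first time at which some sentinel has $\rho_t>v_j$, and let $E_j$ be the event that such a time exists. Off $E_j$, set $\tau_j=T+1$. Let $j^*$ be the largest $j$ for which $E_j$ occurs, or zero if there is none. The $\tau_j$ are stopping times for the filtrations of A.1 whenever $\mathcal B\cap\mathcal K=\varnothing$.

**Lemma 1 (Clock).**

*(a) $Q_{ib}(\dim U_T=N)\le(1+5L_{ib})/(\eta\sqrt N)$.*

*(b) For $j\ge1$, the typical record satisfies $P(\rho_{\tau_j\wedge T}>v_j)\le1/(K+1)$.*

*(c) $V\le\mathbb Ev_{j^*}+h+P(j^*=J)+o(1)$.*

*Proof.* (a) Write $\mathrm{KL}=\mathrm{KL}(\nu_{ib}^T\|\gamma)$ and use the inequality $\int f\,d\nu_{ib}^T\le\mathrm{KL}+\log\int e^fd\gamma$. Linear $f$ show that the mean has norm at most $\mathrm{KL}+\frac12$. For symmetric $Y$ with $\|Y\|_F=\frac14$, the function $f=z'Yz-\mathrm{tr}\,Y$ has $\log\int e^fd\gamma\le\frac18$. Together these give $\|B_T\|_F\le1+5\,\mathrm{KL}$.

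Suppose the $l$-th vector $e_l$ is added at time $t_l$, and let $f_l$ be the unit vector along $B_{t_l}'e_l$. Under $Q_{ib}$, the process $B_t$ is a martingale. Optional stopping gives

$$\eta\,\mathbb E_{Q_{ib}}\dim U_T\le\mathbb E_{Q_{ib}}\sum_le_l'B_Tf_l\le\sqrt N\,\mathbb E_{Q_{ib}}\|B_T\|_F.$$

The last step uses that the matrices $e_lf_l'$ are orthonormal. Markov's inequality gives (a).

(b) Up to time $T$, a record's knowledge changes only when its own firm speaks. Two of the $K+1$ records therefore cannot first exceed $v_j$ in the same period $t\le T$. On the event in question, the typical record is strictly first. The records are exchangeable, which gives the bound.

(c) The first sentinel's firm is uniform, and its estimate lies in $U_{T+1}$. Hence $V\le\mathbb E|\mathsf P_{U_{T+1}}\alpha_b|^2$ for that record. If $j^*<J$, then $\rho_{T+1}\le v_{j^*}+h$, and (6) applies. If $j^*=J$, use $|\alpha_b|^2\to S<1$. □

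### A.3 Disclosure Is Expensive While Firms Know Little

For $b\notin\mathcal K$, let $\mu_{ib,j}$ and $\Gamma_{ib,j}$ be the mean and covariance of $\nu_{ib}^{\tau_j}$. Define each individual's undisclosed variance and the average precision by

$$\omega_j^i=\frac1m\sum_{b\notin\mathcal K}\min\{\alpha_b'\Gamma_{ib,j}\alpha_b,\ m^{1/4}\},\qquad\Theta_j=\frac1n\sum_i\frac1{\sigma^2+\omega_j^i}.$$

By (4), the cap $m^{1/4}$ changes $\omega_j^i$ by $o(1)$ in $L^1$. For a sequence with $q_0=0$ and $q_j\le v_j+h$, let

$$\mathcal C(q)=\sum_{j=1}^J\log\frac{w_j-q_{j-1}}{w_j-q_j}=\log\frac{w_1}{w_J-q_J}+\sum_{j=1}^{J-1}\log\Big(1+\frac h{w_j-q_j}\Big).\tag{7}$$

The second form shows that $\mathcal C$ is convex and Lipschitz on this domain.

Below, $\mathrm{err}$ denotes any quantity of the form $O_h(\sqrt\delta)+o(1)$. The constant in $O_h$ may depend on the grid but not on $\delta,\eta,N,K$.

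**Lemma 2 (Cost of Disclosure).** *For every $\delta\in(0,1)$ one can choose $K,\eta,N$ so that the following holds. There are random variables $0=q_0^i\le q_1^i\le\dots\le q_J^i$, with $q_j^i\le v_j+h$, such that*

$$2L\ge\mathbb E\,\frac1n\sum_i\mathcal C(q^i)-\mathrm{err},\qquad\mathbb E\,\Big|\Theta_j-\frac1n\sum_i\frac1{1-q_j^i}\Big|\le\mathrm{err}.$$

*Proof.* In Steps 1–3, consider the typical record $(i,b)$ under $Q=Q_{ib}$, and drop its indices. Let $\Delta_j=\mu_j-\mu_{j-1}$.

*Step 1 (A bound in any direction).* The conditional mean of $\Gamma_j+\Delta_j\Delta_j'$ at time $\tau_{j-1}$ is $\Gamma_{j-1}$. Gaussian laws maximize entropy for a given covariance, so $2L\ge-\mathbb E_Q\log\det\Gamma_J$. Each $\log\det\Gamma_j$ is integrable, since it lies between $-d-2\,\mathrm{KL}(\nu^{\tau_j}\|\gamma)$ and $\mathrm{tr}\,\Gamma_j$.

Let $\psi(x)=x-1-\log x\ge0$ and $Y_j=\Gamma_{j-1}^{-1/2}\Gamma_j\Gamma_{j-1}^{-1/2}$. Since $-\log\det Y_j=\mathrm{tr}(I-Y_j)+\mathrm{tr}\,\psi(Y_j)$,

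$$2L\ge\sum_j\mathbb E_Q\big[\Delta_j'\Gamma_{j-1}^{-1}\Delta_j+\mathrm{tr}\,\psi(Y_j)\big].$$

Put $F(r,x,x')=r^2/x+\psi(x'/x)$. For every vector $u$ and every $c>0$, the bracket is at least

$$F\big(u\cdot\Delta_j,\ u'\Gamma_{j-1}u+c,\ u'\Gamma_ju+c\big).\tag{8}$$

For $c=0$ and $u\ne0$, this follows from Cauchy–Schwarz and from $\mathrm{tr}\,\psi(Y_j)\ge\psi(e'Y_je)$, where $e$ is the unit vector along $\Gamma_{j-1}^{1/2}u$. Raising $c$ lowers both terms of $F$, and for $u=0$ the expression is zero. The bound holds pointwise, so $u$ and $c$ may be any random variables.

*Step 2 (Choosing the direction).* Let $u_j=\mathsf P_{U_{\tau_j\wedge T}}\alpha$. Let $\mathcal G$ be the event that $|\alpha|\le1$, that $\dim U_T<N$, and that for every $j$,

$$\int(\alpha\cdot z)^2d\nu^{\tau_j}\le M,\qquad|u_j|^2\le v_j+h/2.$$

Choose $M$ and $K$ large, then $\eta$ small as required below, and then $N$ large. By Lemma 1, (3), (4) and (6), the complement of $\mathcal G$ has probability at most $\delta+o(1)$ under both $P$ and $Q$.

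Let $g_j=\alpha'(I-\Gamma_j)\alpha$. On $\mathcal G$, apply (5) to $e=\alpha-u_j$. For $l\in\{j-1,j\}$ it gives

$$u_j\cdot\mu_l=\alpha\cdot\mu_l+O(\eta),\qquad u_j'(I-\Gamma_l)u_j=g_l+O(\eta\sqrt M).$$

Take $u=u_j$ and $c=w_j-|u_j|^2\ge3h/2$ in (8). Then $u'\Gamma_lu+c=w_j-g_l+O(\eta\sqrt M)$. For small $\eta$, it follows that $g_j\le v_j+h$ on $\mathcal G$. The arguments of $F$ lie in a compact subset of its domain that depends only on $h$ and $M$. Hence, for small $\eta$,

$$2L\ge\mathbb E_Q\Big[\mathbf 1_{\mathcal G}\sum_jF(\alpha\cdot\Delta_j,\ w_j-g_{j-1},\ w_j-g_j)\Big]-\delta.$$

*Step 3 (Removing the martingale part).* Let $\tilde g_j=\min\{g_j,v_j+h\}$ and $X_j=(\alpha\cdot\Delta_j)^2-(g_j-g_{j-1})$. On $\mathcal G$, the last sum equals

$$\mathcal C(\tilde g)+\sum_j\frac{X_j}{w_j-\tilde g_{j-1}}.$$

By (4), this expression has second moment $O_h(1)$, so dropping $\mathbf 1_{\mathcal G}$ costs $\mathrm{err}$. Each $X_j$ has conditional mean zero at $\tau_{j-1}$, so the second term has zero expectation. Returning to $P$ by (3),

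$$2L\ge\mathbb E\,\mathcal C(\tilde g)-\mathrm{err},\qquad\mathbb E|g_j-\tilde g_j|\le\mathrm{err}.\tag{9}$$

*Step 4 (Averaging over firms).* Fix $i$, and let $\langle\cdot\rangle$ denote the average over $b\notin\mathcal K$. Let $Q_i=Q_{i\mathcal K^c}$. Under $Q_i$, the variable $X_{b,j}$ is the conditional mean at $\tau_j$ of

$$\zeta_b=\big(\alpha_b\cdot(z_{ib}-\mu_{ib,j-1})\big)^2-\alpha_b'\Gamma_{ib,j-1}\alpha_b.$$

For $b\ne b'$, conditional independence at $\tau_j$ gives $\mathbb E_{Q_i}X_{b,j}X_{b',j}=\mathbb E_{Q_i}\zeta_b\zeta_{b'}$. Conditional independence at $\tau_{j-1}$ makes this zero. Thus $\langle X_j\rangle\to0$ in $L^2(Q_i)$, and in $L^1(P)$ by (3). By the definition of $X_j$,

$$\langle g_j\rangle-\langle g_{j-1}\rangle\ge-\langle X_j\rangle.$$

Define $q_j^i=\max_{0\le l\le j}\langle\tilde g_l\rangle$. The last display and (9) show that, averaged over $i$, this variable is within $\mathrm{err}$ of both $\langle\tilde g_j\rangle$ and $\langle g_j\rangle$ in $L^1$.

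The first claim now follows from (9), Jensen's inequality and the Lipschitz property of $\mathcal C$. For the second, $\sigma^2+\omega_j^i=1-\langle g_j\rangle+o(1)$ in $L^1$, and both $\sigma^2+\omega_j^i$ and $1-q_j^i$ exceed $\sigma^2/2$. □

### A.4 Firms Know Little Until Enough Is Disclosed

**Lemma 3 (Limit to Learning).** *For $j\ge1$ and $\theta'\in(1,\theta_j)$, $P(E_j,\ \Theta_j\le\theta')\to0$.*

*Proof.* Drop the index $j$ from $\tau_j$, $\Theta_j$ and $\omega_j^i$. Fix $\theta\in(\theta',\theta_j)$. Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals one up to $\theta'$ and zero from $\theta$ on. Toss a coin $W$ that equals one with conditional probability $\chi(\Theta)$.

Take one of the $K$ sentinels and call its firm $a$. Let $E$ be the event that $W=1$ and that this sentinel has $\rho_\tau>v_j$. It suffices to show $P(E)\to0$.

*Step 1 (An information inequality).* Let $\mathcal F$ be generated by $\tau$, $\Pi_\tau$, $W$, the pairs $(Z_b,\tilde\alpha_b)$ for $b\in\mathcal K$, and the $\alpha_b$ for $b\ne a$. Then $E\in\mathcal F$.

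On $\{W=1\}$, consider the law of $\alpha_a$ and the non-sentinel data given $\mathcal F$. Its density with respect to their prior is proportional to

$$\exp\Big(-\frac{\sqrt d}2|\tilde\alpha_a-\alpha_a|^2-\frac{|\varepsilon|^2}{2\sigma^2}\Big)\ \chi(\Theta)\prod_{b\notin\mathcal K}\ell_b^\tau(Z_b).\tag{10}$$

The event $\{\tau=t\}$ contributes no factor, because it is determined by $\Pi_t$ and the sentinel firms' $(Z_b,\tilde\alpha_b)$. Only the exponential in (10) involves $\alpha_a$.

Let $f$ be the Lebesgue density of $\alpha_a$ given $\mathcal F$. Let $C=\mathrm{Cov}(\varepsilon\mid\mathcal F,\alpha_a)$, and let $Z_{ak}$ be column $k$ of $Z_a$. Differentiating under the integral gives

$$-\partial_k^2\log f=\frac1{ms_k}+\sqrt d+\frac{|Z_{ak}|^2}{m\sigma^2}-\frac{Z_{ak}'CZ_{ak}}{m\sigma^4}.$$

The density $f$ is a Gaussian density times a positive bounded function with bounded derivatives, so we may integrate by parts. For $\mathcal F$-measurable $\check\alpha$ and any constant $c_k$, expanding $(\alpha_{ak}-\check\alpha_k+c_k\partial_k\log f)^2\ge0$ gives

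$$\mathbb E[(\alpha_{ak}-\check\alpha_k)^2\mid\mathcal F]\ge2c_k-c_k^2\,\mathbb E[-\partial_k^2\log f\mid\mathcal F].$$

Take $c_k=ms_k/(1+\theta\lambda_k)$ and $\pi_k=nc_k^2/m$. Both are $O(1/d)$. Also $1/c_k=1/(ms_k)+n\theta/m$ and $\sum_kc_k\to S-G(\theta)$. Summing over $k$,

$$\mathbb E\big[\mathbf 1_E|\alpha_a-\check\alpha|^2\big]\ge P(E)\,(S-G(\theta))+\sigma^{-4}\,\Xi-o(1),$$

where

$$\Xi=\sum_k\pi_k\,\mathbb E\Big[\mathbf 1_E\Big(\frac{Z_{ak}'CZ_{ak}}n-\sigma^2+\sigma^4\theta\Big)\Big].$$

Choose $\check\alpha=\mathsf P_{U_\tau}\tilde\alpha_a$. By (6) and the line before it, the left side is at most $P(E)(S-v_j)+o(1)$. Since $G(\theta)<v_j$, the lemma follows once we show $\Xi\ge-o(1)$.

*Step 2 (The trace of $C$).* Let $\mathcal H_i$ be generated by $\tau$, $\Pi_\tau$, $\alpha$, $\tilde\alpha$ and all records except the $z_{ib}$ with $b\notin\mathcal K$. Given $\mathcal H_i$, these records have the product law $\bigotimes_b\nu_{ib}^\tau$ under $Q_i$. Under $P$, given $\mathcal H_i$ and $W=1$, they have this product law reweighted by $e^{-\varepsilon_i^2/2\sigma^2}\chi(\Theta)$.

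With $\mathcal H_i$ fixed, changing $z_{ib}$ affects only firm $b$'s term in each of $\omega^1,\dots,\omega^n$. It therefore changes $\Theta$ by $O(m^{-3/4})$. By the Efron–Stein inequality, $\chi(\Theta)$ has variance $O(m^{-1/2})$ under the product law. Call its mean under that law $\chi_i$. By (3), $P(W=1,\chi_i\le x)\le x+o(1)$ for each $x>0$.

For $l=0,1,2$, the function $f_l(x)=x^le^{-x^2/2\sigma^2}$ is bounded with bounded derivatives. Under the product law, replace the independent summands of $\varepsilon_i$ one at a time by Gaussians with the same mean and variance. Taylor's formula bounds the total error by $O(m^{-3/2})\sum_{b\notin\mathcal K}\int|\alpha_b\cdot z|^3d\nu_{ib}^\tau$, which vanishes by (4). Hence

$$\mathbb E_{Q_i}\big[f_l(\varepsilon_i)\chi(\Theta)\mid\mathcal H_i\big]=\chi_i\int f_l\,d\mathcal N(r_i,\omega^i)+o_P(1),\qquad r_i=\mathbb E_{Q_i}[\varepsilon_i\mid\mathcal H_i].$$

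Both $r_i$ and $\omega^i$ are bounded in probability. On $\{W=1\}$, the expression for $l=0$ is thus bounded away from zero in probability. Taking ratios gives, on $\{W=1\}$,

$$\mathrm{Var}(\varepsilon_i\mid\mathcal H_i,W)=\frac{\sigma^2\omega^i}{\sigma^2+\omega^i}+o_P(1)=\sigma^2-\frac{\sigma^4}{\sigma^2+\omega^i}+o_P(1).$$

All bounds are uniform in $i$. Let $t_i$ be this variance capped at $\sigma^2$. Since $\Theta\le\theta$ on $E$,

$$\mathbb E\Big[\mathbf 1_E\frac1n\sum_it_i\Big]\ge P(E)(\sigma^2-\sigma^4\theta)-o(1).$$

The matrix $C$ is positive definite, because $\varepsilon$ has a conditional density. The number $1/(C^{-1})_{ii}$ is the error of the best affine predictor of $\varepsilon_i$ from $\varepsilon_{-i}$, given $(\mathcal F,\alpha_a)$. That predictor is a function of $(\mathcal H_i,W)$, so $1/(C^{-1})_{ii}\ge\mathbb E[t_i\mid\mathcal F,\alpha_a]$.

Fix $\zeta>0$ and let $\tilde C=(C^{-1}+\zeta I)^{-1}$. Then $\tilde C\preceq C$, $\tilde C\preceq I/\zeta$, and

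$$\tilde C_{ii}\ge\frac1{(C^{-1})_{ii}+\zeta}\ge\mathbb E[t_i\mid\mathcal F,\alpha_a]-\zeta.$$

Therefore

$$\mathbb E\big[\mathbf 1_E\,\mathrm{tr}\,\tilde C/n\big]\ge P(E)(\sigma^2-\sigma^4\theta)-\zeta-o(1).\tag{11}$$

*Step 3 ($\tilde C$ cannot be aligned with firm $a$'s columns).* Let $\mathcal A$ be generated by $\alpha$, $\Pi_0$, $Z_a\alpha_a$ and the other firms' data. By (10), $\mathbf 1_E\tilde C$ is a function of $\mathcal A$, $\Pi_T$, $\tau$ and $\mathbf 1_E$.

Call row $i$ *ordinary* if $dP/dQ_{ia}\le2$. This event is in $\mathcal A$, and by A.1 it has probability $1-O(1/m)$. After the protocol has ended, form $Z^*$ from $Z_a$ by independently redrawing the rows that are not ordinary, as well as every row's component along $\alpha_a$. Then $Z^*$ is a standard Gaussian matrix independent of $\mathcal A$, and $\mathbb E\|Z^*-Z_a\|_F^2=o(nd)$.

Let $\iota_i$ be the mutual information between $\Pi_T$ and the component of $z_{ia}$ orthogonal to $\alpha_a$, at a given value of $(\mathcal A,Z_a^{-i})$. That component has the same conditional law under $P$ and $Q_{ia}$, so $\iota_i$ is the same function under both laws. The chain rule gives $\mathbb E_{Q_{ia}}\iota_i\le L_{ia}$.

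The rows are independent given $\mathcal A$, so conditioning on the other rows can only raise each row's information. Hence

$$I(Z^*;\Pi_T\mid\mathcal A)\le\sum_i\mathbb E\big[\mathbf 1\{i\text{ ordinary}\}\,\iota_i\big]\le2\sum_iL_{ia}.$$

Averaged over the random firm $a$, the right side is $2nL$. The pair $(\tau,\mathbf 1_E)$ has entropy $O(n)$, because $T\le2^n$. Thus $\mathcal I:=I(Z^*;\mathbf 1_E\tilde C)=O(n)$.

Consider the quadratic form $Y(Z)=\mathbf 1_E\sum_k\pi_kZ_k'\tilde CZ_k/n$. Its matrix is positive semidefinite. It has trace $\bar Y=\mathbf 1_E\sum_k\pi_k\,\mathrm{tr}\,\tilde C/n$, and its squared Frobenius norm is at most a constant $\beta=O(1/(\zeta^2nd))$.

For an independent standard Gaussian $Z$ and $x>0$, we have $\log\mathbb Ee^{x(\bar Y-Y(Z))}\le\beta x^2$. This follows from $u-\frac12\log(1+2u)\le u^2$ for $u\ge0$. The variational inequality for relative entropy now gives

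$$\mathbb E[\bar Y-Y(Z^*)]\le\inf_{x>0}\Big(\frac{\mathcal I}x+\beta x\Big)=O\Big(\frac1{\zeta\sqrt d}\Big).$$

The form has operator norm $O(1/(\zeta nd))$, so $\mathbb E|Y(Z^*)-Y(Z_a)|\to0$. Combining this with $C\succeq\tilde C$ and (11) gives $\Xi\ge-O(\zeta)-o(1)$. Let $\zeta\to0$. □

### A.5 The Cheapest Allocation across Individuals

**Lemma 4 (Panels).** *Let $0=q_0\le q_1\le\dots\le q_J$ be random variables taking finitely many values, with $q_j\le v_j+h$. Let $1\le l\le J$, and suppose $\mathbb E[1/(1-q_j)]\ge\theta_{j-1}$ for $1\le j\le l$. Then $\mathbb E\,\mathcal C(q)\ge2R^h(v_{l-1})$.*

*Proof.* The terms in the first form of (7) are nonnegative. The case $l=1$ is therefore trivial. Otherwise, discard the terms with $j>l$, and use (7) with $l$ in place of $J$. Let $x_j=1/(1-q_j)$.

*Step 1 (Equalizing).* In the second form of (7), the term containing $x_l$ is increasing in $x_l$. For $j<l$, the term containing $x_j$ is

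$$f_j(x_j)=\log\frac{1-(1-w_j-h)x_j}{1-(1-w_j)x_j}.$$

It is increasing and convex, because $1-w_j-h\ge0$.

For $\theta\in[1,\theta_{l-1}]$, let $\varphi(\theta)$ be the smallest $c\ge1$ with $\mathbb E\min\{x_l,c\}=\theta$. Then $\varphi$ is convex, $\varphi(1)=1$ and $\varphi(\theta)\ge\theta$.

For $1\le j\le l$, replace $x_j$ by $x_j'=\min\{x_l,c_j\}$, where $c_j=\varphi(\theta_{j-1})$. Since $x_j\le x_l$ and $\mathbb Ex_j\ge\theta_{j-1}$, we have $c_j\le\max x_j$. So the new variables stay in the domain.

The term for $j=l$ does not rise. For $j<l$,

$$f_j(x_j)-f_j(x_j')\ge f_j'(x_j')(x_j-x_j')\ge f_j'(c_j)(x_j-x_j'),$$

because $x_j'<c_j$ implies $x_j'=x_l\ge x_j$. The right side has nonnegative mean, so the replacement does not raise the expected cost.

Return to the first form of (7). For $j\ge2$, the expected $j$-th term is now

$$\int_{c_{j-1}}^{c_j}\frac{\Pr(x_l>x)\,dx}{x\,[1-(1-w_j)x]}=\int_{\theta_{j-2}}^{\theta_{j-1}}\frac{d\theta}{\varphi\,[1-(1-w_j)\varphi]}.$$

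On this range of $\theta$, we have $1-w_j\ge D_h(\theta)$. Hence

$$\mathbb E\,\mathcal C(q)\ge\int_1^{\theta_{l-1}}\frac{d\theta}{\varphi\,(1-D_h\varphi)}.\tag{12}$$

*Step 2 (Straightening).* The parabola $x(1-D_hx)$ peaks at $\varphi^*=1/(2D_h)$, which is concave in $\theta$ by (2). Moving $\varphi$ pointwise toward $\varphi^*$ does not raise the integral in (12). It remains to find a line $\varphi_p$ that lies between the two functions.

If $\varphi^*(1)\le1$, then (2) gives $\varphi^*(\theta)\le\theta\varphi^*(1)\le\theta\le\varphi(\theta)$. Take $p=1$.

If $\varphi^*(1)>1$, let $\theta^\circ$ be the first point at which $\varphi=\varphi^*$, or the right endpoint if there is none. Take the line through $(1,1)$ and $(\theta^\circ,\varphi(\theta^\circ))$. Its slope is at least one, so it is some $\varphi_p$. Convexity of $\varphi$ and concavity of $\varphi^*$ give $\varphi\le\varphi_p\le\varphi^*$ up to $\theta^\circ$, and $\varphi^*\le\varphi_p\le\varphi$ afterwards. □

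### A.6 Proof of Proposition 1

Since $V$ is bounded above, it suffices to treat subsequences with $L\le\bar L$.

Fix $\zeta\in(0,1)$. Choose $v'<\bar v<V_M$ with $R(v')>1/\zeta$. Then take $h\le\zeta$ so small that

$$R^h(v_{J-1})\ge1/\zeta,\qquad R^h\ge A-\zeta\ \text{ on }[V_0,\bar v].$$

This is possible because $R^h$ is nondecreasing and converges to $R$ at $v'$ and on any finite grid. Given $\delta$, choose $K,\eta,N$ as in Lemma 2.

Apply Lemma 3 with $\theta'\in(\theta_{j-1},\theta_j)$, together with Lemma 2 and Markov's inequality. Outside an event of probability $\mathrm{err}$,

$$\frac1n\sum_i\frac1{1-q_j^i}\ge\theta_{j-1}\quad\text{for all }1\le j\le j^*.$$

On each such realization with $j^*\ge1$, apply Lemma 4 to a uniformly drawn individual. Let $\hat v=v_{\max\{j^*-1,0\}}$. Since $\mathcal C(q^i)\ge0$ always and $R^h(\hat v)\le R(\bar v)$, Lemma 2 gives

$$L\ge\mathbb E\,R^h(\hat v)-\mathrm{err}.$$

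Take $\delta$ so small that $\mathrm{err}\le\zeta$ for large $n$. Then $L\ge A(\mathbb E\hat v)-2\zeta$ and $P(j^*=J)\le\zeta(\bar L+1)$. By Lemma 1(c),

$$V\le\mathbb E\hat v+\zeta(\bar L+3)+o(1).$$

Since $\zeta$ is arbitrary, the proposition follows. □

### A.7 Proof of Proposition 2

The notation here is independent of A.2–A.6. Let $X=[Z_1,\dots,Z_m]/\sqrt n$, $x=\sqrt{n/m}\,\alpha$ and $u=Xx$. Then $y=u+\varepsilon$, and the entries of $x$ have variances $\lambda_k$.

**State evolution.** I use the following special case of the state evolution theorem (Javanmard and Montanari, 2013; Berthier, Montanari and Nguyen, 2020; the regression form with memory is in Celentano, Montanari and Wu, 2020, and Montanari and Wu, 2022). Consider finitely many steps of

$$r^j=X'f^j-\sum_{l=1}^jb_{jl}\hat x^l,\qquad u^j=X\hat x^j-\sum_{l=0}^{j-1}c_{jl}f^l.$$

Each entry of $f^j$ is a linear function of the corresponding entries of $u,u^1,\dots,u^j$ and of independent Gaussian noise vectors. Each entry of $\hat x^{j+1}$ is a multiple of that of $r^j$. The coefficients are deterministic and bounded, and their empirical distributions converge, jointly with the $\lambda_k$.

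The theorem provides deterministic numbers $b_{jl},c_{jl}$ for which the empirical distributions of entries converge in probability, with their second moments, as follows.

- The vector $(u,u^1,u^2,\dots)$ becomes centered Gaussian, independent of the noise and of the row coefficients. Its covariance is the limit of $1/n$ times the Gram matrix of $(x,\hat x^1,\hat x^2,\dots)$.
- The entry $r^j$ becomes $\mathbb E[\partial f^j/\partial u]\,x+g^j$. Here $g$ is centered Gaussian, independent of $(x,\lambda)$, with $\mathbb Eg^jg^l=\mathbb Ef^jf^l$.

**The iteration.** Assume $R_p(v)<\infty$. Let $\theta(q)=1+pq/(1-q)$, and define $\bar q$ by $G(\theta(\bar q))=v$. A change of variables gives

$$R_p(v)=\frac p2\int_0^{\bar q}\frac{dq}{G(\theta(q))-q}.$$

The denominator is smooth and $R_p(v)$ is finite, so the denominator is positive on $[0,\bar q]$.

Let $q_j=j\bar q/J$, $\theta_j=\theta(q_j)$ and $v_{j+1}=G(\theta_j)$. If $v=V_0$, take $J=0$ and $q_0=0$. Otherwise take $J$ so large that $v_j>q_j$ for all $j$. Set

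$$\rho_j=\frac{q_j-q_{j-1}}{v_j-q_{j-1}},\qquad t_j=(v_j-q_{j-1})\frac{1-\rho_j}{\rho_j}.$$

The panel consists of the first $\lfloor pn\rfloor$ individuals. On the panel, let $\hat y^0=0$ and

$$\hat y^j=\hat y^{j-1}+\rho_j(u^j+e^j-\hat y^{j-1}),\qquad f^j=\frac{y-\hat y^j}{1-q_j},$$

where $e^j$ has independent $\mathcal N(0,t_j)$ entries. Off the panel, let $f^j=y$. Finally, let $\hat x^{j+1}=\lambda r^j/(1+\theta_j\lambda)$, entry by entry.

Suppose that, in the limit, $(u^1,\dots,u^j,u)$ is a Brownian motion sampled at $v_1<\dots<v_j<S$. This holds for $j=0$. For $l\le j$, the variable $\hat y^l$ is then the Kalman filter of $y$ given the readings $u^s+e^s$, $s\le l$, and its variance is $q_l$. Hence $\mathbb E[\partial f^l/\partial u]=\theta_l$ and $\mathbb Ef^lf^s=\theta_{\min\{l,s\}}$.

In the limit, $r^l$ is therefore $\theta_lx$ plus a Brownian motion at time $\theta_l$. It follows that $\hat x^{l+1}=\mathbb E[x\mid\lambda,r^0,\dots,r^l]$. This is a martingale with $\kappa\,\mathbb E(\hat x^{l+1})^2=v_{l+1}$, which proves the supposition for $j+1$. By induction,

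$$\frac1n\hat x^j\cdot\hat x^l\to v_{\min\{j,l\}},\qquad\frac1n\big(|x|^2-|x-\hat x^{J+1}|^2\big)\to v.\tag{13}$$

**The protocol.** Firms make two kinds of post, from which everyone computes $f^j$ and $\hat x^j$.

- To compute $X'f^j$, firm $b$ posts $Z_b'f^j/\sqrt n$ plus independent $\mathcal N(0,m^{-1/4}I)$ noise.
- For each panel member $i$, firm $b$ posts $a_b^j\cdot z_{ib}$ plus independent $\mathcal N(0,t_j)$ noise, where $a_b^j=\sqrt{m/n}\,\hat x_b^j$. Summing over firms and dividing by $\sqrt m$ gives $(X\hat x^j)_i+e_i^j$.

Entries of $f^j$ and $\hat x^j$ are clipped to $[-m^{1/8},m^{1/8}]$ before use. Posts are rounded to multiples of $1/n$ in $[-n,n]$ and sent bit by bit, which takes $O(nm\log n)$ bits. The final estimate is $\hat\alpha_b=a_b^{J+1}$.

The small added noise, the clipping and the rounding change each iterate by $o_P(\sqrt n)$ in norm. This follows by induction, since $\|X\|_{\mathrm{op}}=O_P(1)$, clipping is 1-Lipschitz, and the unmodified iterates converge with their second moments.

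The normalized norms of the iterates are bounded by polynomials in $\|X\|_{\mathrm{op}}$ and in normalized norms of Gaussian vectors. So (13) also holds in $L^1$, and $V\to v$.

**Exposure.** Revealing firm $b$'s unrounded posts can only raise exposure. Under $Q_{ib}$, given everything else, they are linear Gaussian measurements of $z_{ib}$ whose coefficients are determined by earlier posts. The posterior is Gaussian, with precision at most

$$\Big(1+\frac{(J+1)\sqrt m}n\Big)I+\mathbf 1\{i\in\text{panel}\}\sum_{j=1}^J\frac{a_b^j(a_b^j)'}{t_j}.$$

The mutual information is half the expected log-determinant of the precision. Since $d\sqrt m/n\to0$,

$$L_{ib}\le o(1)+\tfrac12\,\mathbf 1\{i\in\text{panel}\}\ \mathbb E_{Q_{ib}}\log\det\Big(I_J+\Big[\frac{a_b^j\cdot a_b^l}{\sqrt{t_jt_l}}\Big]_{j,l}\Big).$$

Clipping makes the log-determinant $O(\log m)$, so (3) lets us replace $Q_{ib}$ by $P$. Now average over $i$ and $b$, and use the concavity of $\log\det$ and (13):

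$$\limsup L\le\frac p2\log\det\Big(I_J+\Big[\frac{v_{\min\{j,l\}}}{\sqrt{t_jt_l}}\Big]\Big)=\frac p2\sum_{j=1}^J\log\frac{v_j-q_{j-1}}{v_j-q_j}.$$

The equality holds because the $j$-th Kalman innovation has variance $v_j-q_{j-1}+t_j$. As $J\to\infty$, the right side converges to $R_p(v)$. □

### A.8 Proofs of the Theorem and Corollaries

*Proof of Theorem 1.* Proposition 2 at $V_0$ gives part 1.

The public seed can select between protocols, and both $L$ and $V$ are linear in the selection probabilities. So Proposition 2 places $R^*$ weakly below the convex envelope of $R$. Since $R\ge0=R(V_0)$, that envelope is the supremum of the nondecreasing affine functions below $R$. Proposition 1 gives the reverse inequality, which proves part 2.

For part 3, fix $c>0$ and choose $v'<V_M$ with $R\ge c$ on $[v',V_M)$. The line through $(v',0)$ and $(V_M,c)$ lies below $R$. Proposition 1 gives $R^*(v)\ge c$ for $v\ge V_M$, and $c$ is arbitrary. □

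*Proof of Corollary 1.* Let $x(\theta)=\theta D(\theta)$, which increases from $1-V_0$ at $\theta=1$.

If $V_0\le1/2$, then $1/(2D)\le\theta\le\varphi_p$, so $p=1$ minimizes the integrand of (1) at every point. At $\theta=G^{-1}(v)$,

$$R_1'(v)=\frac{D(\theta)}{2G'(\theta)}\cdot\frac1{x(\theta)\,(1-x(\theta))}.$$

Both factors increase, by (2) and $x\ge1/2$. So $R=R_1$ is convex and equals $R^*$.

If $V_0>1/2$ and $v$ is close to $V_0$, then $\theta<1/(2D)$ on the whole range of integration. A slightly steeper line lowers the integrand. □

*Proof of Corollary 2.* We have $\varphi(1-D\varphi)\le1/(4D)$. With (2), this gives

$$R(v)\ge2\int_1^{G^{-1}(v)}D\,d\theta\ge\frac{2(1-V_0)}{G'(1)}\,(v-V_0).$$

Draw $\lambda$ from the probability measure $\kappa\lambda\,dH+\sigma^2\delta_0$, and let $w=\lambda/(1+\lambda)$. Then $V_0=\mathbb Ew$ and $G'(1)=\mathbb E[w(1-w)]\le V_0(1-V_0)$. Hence $R(v)\ge2(v-V_0)/V_0$. Proposition 1 gives the bound, and the last claim is the case $L\to0$.

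For sharpness, let every $\lambda_k=1$. Then $V_0=S/2$ and $G'(1)=S/4$. By Corollary 1, the slope of $R^*$ at $V_0$ is $2/(SV_0)$. Let $S\uparrow1$. □

*Proof of Corollary 3.* Under $\epsilon$-differential privacy, $Y=\log(d\nu_{ib}^T/d\gamma)$ takes values in an interval of length $\epsilon$. Hoeffding's lemma gives

$$0=\log\int e^{-Y}d\nu_{ib}^T\le-\mathrm{KL}(\nu_{ib}^T\|\gamma)+\epsilon^2/8.$$

So $L\le\epsilon^2/8$, and Corollary 2 applies. □
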